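# On the Coherence of Distributed PI Control with Packet Loss and Monotone Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noise-free velocity measurements and perfect communication, distributed averaging PI (DAPI) control is known to keep the per-node variance of a uniform linear double-integrator network bounded in the network size $N$. We show that packet loss removes this advantage. Suppose that the graph has bounded degree, packets are lost independently with a fixed probability $0<p\le 1/2$, and missing data are zeroed or held. The variance then scales at least as badly as under proportional control. For short sampling periods we find its exact order. On a path it is $N$ if links fail in both directions at once, and $N^3$ if the directions fail independently.

We then propose a controller that exchanges time-stamped running integrals and equals DAPI when the channels are perfect. We determine its variance, conditional on the channel realization, up to additive and multiplicative constants independent of $N$. The result allows heterogeneous agents, time-varying nonlinear couplings with slopes between positive bounds, and correlated, direction-dependent losses and delays. The physical and communication graphs are any connected undirected graphs of bounded weighted degree. We require that fresh data arrive with probability at least $1/2$ in each time frame, that the damping is large enough for the nonlinearity, and that the averaging gain is small enough for the frame length. None of these conditions involves $N$. Under them, the variance is bounded whenever only physically close agents communicate.

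## I. Introduction

A network of agents under persistent disturbances is called *coherent* if the variance of their deviations from the average stays bounded as the network grows. Bamieh et al. [1] showed that proportional (P) consensus feedback cannot achieve this on low-dimensional lattices without absolute measurements of both position and velocity. Tegling and Sandberg [2] found that one absolute measurement suffices for a dynamic controller. In particular, DAPI control, which integrates the velocity and averages the integral states between neighbors, gives bounded variance on every graph. Related results for lattices and power networks appear in [3], [4]. The exact velocity measurement matters, since white measurement noise restores the unfavorable scaling [5].

These results concern linear, identical agents that communicate perfectly, and they are proved by diagonalization. The effect of unreliable channels, delays and asymmetries was posed as an open question in [2]. A separate line of work treats nonlinear networks [6], [7] and imperfect communication [7], [8], but it studies stability and convergence of a given network. Stability does not settle the question of coherence. As we will see, arbitrarily rare packet losses can change the variance from order $1$ to order $N^3$.

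This paper has two main results. Theorem 3.1 concerns the uniform setting of [2] on bounded-degree graphs. It gives the exact order of the variance of DAPI control under independent packet losses, for short sampling periods. Losses that affect both directions of a link reduce DAPI to the scaling of P control, and one-way losses can make it much worse. Holding the last received value does not help.

Theorem 4.1 shows that a change in the content of the packets removes this limitation, also for heterogeneous networks with uniformly monotone nonlinear coupling. Under a channel assumption and two size-independent gain conditions, the variance is determined up to constants by one explicit function of the physical and communication Laplacians. The nonlinear network with lossy channels is therefore coherent exactly when its linear counterpart with perfect channels is. The theorem includes ordinary DAPI with constant, direction-dependent delays. To our knowledge, no size-independent variance bound was known for DAPI on nonlinear networks, even with perfect channels.

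The controller combines two known devices: the running sums of loss-tolerant consensus [9], and the comparison of a received value with one's own value at the same time stamp [8]. The proof of Theorem 3.1 splits a lossy channel into its mean and a white noise, as in [10]. Theorem 4.1 resembles the Brascamp–Lieb comparison of anharmonic and harmonic lattices [11], and it uses linearization along trajectories in the spirit of [12]. Those methods rely on a Gibbs measure, which is not available here. The main step of our proof is instead a dissipation inequality for the *squared* Gram kernel of all impulse responses. That conservation laws can suppress large-scale fluctuations out of equilibrium has also been observed in physics, through simulations and linear theory [13].

Section II introduces the model and the metric. Section III treats DAPI under packet loss, and Section IV presents the modified controller. Section V discusses the design of the communication network, and Section VI concludes. The longer proofs are in the Appendix.

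## II. Preliminaries

### A. Notation

All graphs are undirected and connected, with $N\ge2$ nodes. We write $\Pi=I-\frac1N\mathbf 1\mathbf 1^T$, and $\mathcal L^\dagger$ for the pseudoinverse of a Laplacian $\mathcal L$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameters named in the relevant theorem. In particular, $C$ never depends on $N$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

### B. Problem set-up

Consider the network

$$
\dot x=v,\qquad M\dot v=-Dv-\Phi(t,x)+Kz+P+w, \tag{1}
$$

$$
\Phi_i(t,x)=\sum_{j\in\mathcal N_i}\phi_{ij}(t,x_i-x_j),\qquad \phi_{ji}(t,r)=-\phi_{ij}(t,-r),
$$

where $\mathcal N_i$ is the neighbor set of agent $i$ in the *physical graph*. Here $z$ is the vector of integral states, $K>0$ is the integral gain, $P$ is a constant load, and $w$ is standard Gaussian white noise, independent across nodes. The matrix $D$ collects damping and velocity feedback. Initial states are deterministic. The controllers exchange data over a *communication graph* with weights $c_{ij}=c_{ji}$ and Laplacian $\mathcal L_C$.

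**Assumption 1 (Network).** The matrices $M$ and $D$ are symmetric, with $\underline mI\preceq M\preceq\bar mI$ and $dI\preceq D\preceq\bar dI$, where $\underline m,d>0$. Each $\phi_{ij}$ is measurable in $t$ and continuously differentiable in $r$, the function $\phi_{ij}(\cdot,0)$ is bounded, and

$$
0<f_{ij}\le\partial_r\phi_{ij}(t,r)\le(1+\kappa)f_{ij}.
$$

The weights $f_{ij}=f_{ji}$ define the Laplacian $\mathcal L_F$. For all $i$, $\sum_jf_{ij}\le\bar f$ and $\sum_jc_{ij}\le\bar c$.

Linear time-invariant coupling corresponds to $\kappa=0$.

**Example 1 (Uniform network).** Let $\mathcal L$ be a Laplacian with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, edge weights $l_{ij}\ge\underline l>0$, and weighted degrees at most $\bar l$. Take

$$
M=I,\quad D=g_0I+g\mathcal L,\quad \Phi=f\mathcal Lx,\quad \mathcal L_C=c\mathcal L,
$$

with $f,g_0,c>0$, $g\ge0$, $P=0$ and zero initial state. With the DAPI law

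$$
\dot z=-v-\mathcal L_Cz, \tag{2}
$$

this is the system of [2] on a bounded-degree graph. On a path it describes a vehicle platoon.

**Example 2 (Power network).** Let $x$ be the phase angles, and let $M$ and $D$ contain the generators' inertia and droop coefficients. Let $\phi_{ij}$ be the sinusoidal power flow on a closed interval of secure line angles inside $(-\pi/2,\pi/2)$, continued linearly outside it. Then (1) agrees with the nonlinear swing equations as long as all lines stay in their secure intervals. Narrower intervals give a smaller $\kappa$. We do not treat phase slips.

### C. Performance metric

Let $\mathcal C$ denote the realization of the communication channels, which is independent of $w$. Define

$$
V_N(t)=\frac1N\,\mathbb E\left|\Pi\big(x(t)-\mathbb E[x(t)\mid\mathcal C]\big)\right|^2,\qquad
V_N=\limsup_{T\to\infty}\frac1T\int_0^TV_N(t)\,dt. \tag{3}
$$

The conditional mean plays the role of the operating point. For deterministic channels, (3) is the ordinary variance. If the couplings are odd and the loads, sensor biases and initial states vanish, then the conditional mean is zero by the symmetry $w\mapsto-w$. In that case (3) is the time-averaged form of the $\mathcal H_2$ metric of [1], [2]. A family of networks is *coherent* if $V_N$ is bounded in $N$.

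## III. Limitations of DAPI control under packet loss

In Example 1, P control ($K=0$) gives $V_N\asymp\frac1N\sum_{n\ge2}\lambda_n^{-1}$, whereas (2) gives $V_N\lesssim1$ [2]. Suppose now that the integral states are sent in packets at the times $t_k=kT_s$. For $t\in[t_k,t_{k+1})$ the controller is

$$
\dot z_i=-v_i-c\sum_{j\in\mathcal N_i}l_{ij}b_{ij}[k],\qquad
b_{ij}[k]=\begin{cases}z_i(t_k)-z_j(t_k)&\text{if $i$ receives packet $k$ from $j$,}\\ \vartheta\, b_{ij}[k-1]&\text{otherwise,}\end{cases} \tag{4}
$$

with $b_{ij}[-1]=0$. Missing data are zeroed if $\vartheta=0$ and held if $\vartheta=1$.

Each packet is lost with probability $p$, independently over time and over edges. The losses are *two-way* if the two packets on an edge are lost together, and *one-way* if they are lost independently.

**Theorem 3.1.** *Consider Example 1 with the controller (4), where $\vartheta\in\{0,1\}$ and $0\le p\le1/2$. Let $\gamma=1$ for two-way losses and $\gamma=2$ for one-way losses. For every $T_s>0$,*

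$$
V_N\gtrsim\frac pN\sum_{n=2}^N\lambda_n^{-\gamma}. \tag{5}
$$

*There is a $T_0>0$, depending only on the gains, $\underline l$ and $\bar l$, such that for $T_s\le T_0$,*

$$
V_N\lesssim1+\frac pN\sum_{n=2}^N\lambda_n^{-\gamma}. \tag{6}
$$

*The constants depend only on the gains, $\underline l$, $\bar l$ and $T_s$.*

*Proof.* See Appendix A. ∎

The case $p=0$ shows that fast sampling alone does no harm. Table I lists the consequences for fixed $p>0$, using the standard eigenvalue sums for lattices [1].

**Table I.** Order of $V_N$ in Example 1, for fixed small $T_s$ and fixed $0<p\le1/2$.

| Controller | Path or ring | 2-D torus |
|---|---|---|
| P control | $N$ | $\log N$ |
| DAPI, no losses | bounded | bounded |
| DAPI, two-way losses | $N$ | $\log N$ |
| DAPI, one-way losses | $N^3$ | $N$ |
| Cumulative DAPI (Section IV), either loss model | bounded | bounded |

**Remark 1.** The integral action pulls $x$ toward $q=x+z$, and (2) gives $\dot q=-c\mathcal Lz$. In a mode with small eigenvalue $\lambda$, the variable $q$ relaxes at a rate of order $\lambda^2$. Coherence is possible because the noise driving it also has intensity of order $\lambda^2$. Two-way losses add noise of intensity $p\lambda$. One-way losses do not even conserve $\mathbf 1^Tq$, and they add noise of intensity $p$. They thus act like the measurement noise of [5], although every sensor is exact.

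## IV. Cumulative DAPI control

By Remark 1, the data in a lost packet should eventually be accounted for. We therefore let each agent transmit the running integral $h_i$ of its integral state, together with a time stamp. Let $\sigma_{ij}(t)$ be the latest time stamp that $i$ has received from $j$ by time $t$, or $0$ if there is none. The *cumulative DAPI* controller is

$$
\begin{aligned}
\dot{\hat x}_i&=v_i+\beta_i,\qquad \dot h_i=z_i,\qquad \hat x_i(0)=h_i(0)=0,\\
z_i(t)&=-\hat x_i(t)-\sum_jc_{ij}\big[h_i(\sigma_{ij}(t))-h_j(\sigma_{ij}(t))\big],
\end{aligned} \tag{7}
$$

where $\beta_i$ is an unknown constant bias of the velocity sensor. If $\sigma_{ij}(t)=t$ and $\beta=0$, differentiating (7) gives (2). The controller uses the same sensors as DAPI. As in [8], each agent needs a common time base and a record of its own recent values.

**Assumption 2 (Channels).** The processes $\sigma_{ij}$ are nondecreasing, jointly independent of $w$, and satisfy $0\le\sigma_{ij}(t)\le t$. There is a frame length $\tau>0$ such that, for each direction of each link and each integer $k\ge0$,

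$$
\mathbb P\big\{\sigma_{ij}((k+1)\tau)\ge k\tau\ \big|\ \text{all time stamps up to time }k\tau\big\}\ge\tfrac12 .
$$

No symmetry, stationarity or independence between links is required. The assumption holds, for instance, in these cases:

- Perfect channels, with any $\tau>0$.
- Arbitrary losses and delays with $t-\sigma_{ij}(t)\le\tau$.
- The channels of Section III, with $\tau=T_s$.
- Independent losses with any $p<1$ and deterministic delays at most $\tau_0$, with $\tau=\tau_0+nT_s$ and $p^n\le1/2$.

Performance will be described by the index

$$
\rho=\frac1N\int_0^\infty\big\|(\mathcal L_F+\omega\mathcal L_C^\dagger)^\dagger\big\|_F^2\,d\omega, \tag{8}
$$

which depends only on the two weighted graphs.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, put $\alpha=d/(4\bar m)$, and suppose that*

$$
8\kappa\bar f\bar m\le d^2,\qquad (24\,\tau\bar c)^2\le\frac{\alpha}{\alpha+\bar c+2K/d}. \tag{9}
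$$

*Then the network (1) with the controller (7) satisfies*

$$
1+V_N\asymp1+\rho \tag{10}
$$

*for all loads, biases and initial states. The constants depend only on $\underline m,\bar m,d,\bar d,\bar f,\bar c,\kappa$ and $K$. The upper bound also holds for the average of $V_N(t)$ over any interval $[0,T]$.*

*Proof.* See Appendices B–D. ∎

The first condition in (9) is void for linear time-invariant coupling, and the second is void for perfect channels. Both can be met without knowing $N$: first choose the velocity feedback so that $d$ is large enough, and then scale down the weights $c_{ij}$.

The theorem also covers the unmodified controller when the delays are constant.

**Corollary 4.2.** *Let Assumption 1 and (9) hold, and let $\tau_{ij}\in[0,\tau]$ be constant delays, possibly with $\tau_{ij}\ne\tau_{ji}$. Then (10) holds for the DAPI controller*

$$
\dot z_i(t)=-v_i(t)-\sum_jc_{ij}\big[z_i(t-\tau_{ij})-z_j(t-\tau_{ij})\big],\qquad z(t)=0\ \text{ for }t\le0 .
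$$

*Proof.* This is the derivative of (7) with $\beta=0$ and $\sigma_{ij}(t)=\max\{t-\tau_{ij},0\}$. ∎

The purpose of the averaging filter is to share the load and to prevent drift due to sensor bias. Cumulative DAPI retains both properties. Let $\bar\beta$ be the mean bias, and define $z^*$ by

$$
\mathcal L_Cz^*=-\Pi\beta,\qquad \mathbf 1^T(Kz^*+P+\bar\beta D\mathbf 1)=0 .
$$

This is the steady state of DAPI with perfect channels.

**Proposition 4.3.** *In the setting of Theorem 4.1, let $w=0$ and let $\Phi$ be time-invariant. Then, for all $T$,*

$$
\mathbb E\int_0^T\big(|v+\bar\beta\mathbf 1|^2+|z-z^*|^2\big)dt\ \lesssim\ C_0+T\tau^2\beta^T\mathcal L_C^\dagger\beta ,
$$

*where $C_0$ depends on the network, loads, biases and initial state, but not on $T$.*

*Proof.* See Appendix E. ∎

Thus biases cause no drift. For $\beta=0$, the velocities and the deviations from equal load sharing are square integrable, despite the losses.

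## V. Communication design for coherence

It remains to determine which communication networks keep $\rho$ bounded. Let $r_{ij}$ be the effective resistance between $i$ and $j$ in the physical graph with conductances $f_{ij}$.

**Proposition 5.1.** *In the semidefinite order, $\rho$ is nondecreasing in $\mathcal L_C$ and nonincreasing in $\mathcal L_F$. Moreover,*

$$
\rho\le\frac1N\operatorname{tr}(\mathcal L_F^\dagger\mathcal L_C)=\frac1N\sum_{i<j}c_{ij}r_{ij}, \tag{11}
$$

*with equality if $\mathcal L_F$ and $\mathcal L_C$ commute.*

*Proof.* We work on $\mathbf 1^\perp$. Inversion reverses the semidefinite order, and

$$
0\preceq X\preceq Y\quad\Longrightarrow\quad \operatorname{tr}X^2\le\operatorname{tr}XY\le\operatorname{tr}Y^2 . \tag{12}
$$

This gives the monotonicity. Let $\mathcal A=\mathcal L_C^{1/2}\mathcal L_F\mathcal L_C^{1/2}$ have eigenvalues $\mu_n>0$, and let $\ell_{mn}$ be the entries of $\mathcal L_C$ in an orthonormal eigenbasis of $\mathcal A$. The matrix in (8) equals $\mathcal L_C^{1/2}(\mathcal A+\omega I)^{-1}\mathcal L_C^{1/2}$, so

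$$
N\rho=\sum_{m,n}\ell_{mn}^2\int_0^\infty\frac{d\omega}{(\mu_m+\omega)(\mu_n+\omega)} .
$$

By the inequality of arithmetic and geometric means, the integral lies between $2/(\mu_m+\mu_n)$ and $(\mu_m^{-1}+\mu_n^{-1})/2$. Hence

$$
\sum_{m,n}\frac{2\ell_{mn}^2}{\mu_m+\mu_n}\le N\rho\le\operatorname{tr}(\mathcal L_C\mathcal A^{-1}\mathcal L_C)=\operatorname{tr}(\mathcal L_F^\dagger\mathcal L_C). \tag{13}
$$

If the Laplacians commute, then $(\ell_{mn})$ can be taken diagonal and the two bounds agree. ∎

**Corollary 5.2.** *In the setting of Theorem 4.1:*

*(a) If $\mathcal L_C\preceq R\,\mathcal L_F$, or if $r_{ij}\le R$ for every communication link, then $V_N\lesssim1+R$.*

*(b) If $\mathcal L_C\succeq c_0\Pi$ for some $c_0>0$, then $1+V_N\asymp1+\frac1N\operatorname{tr}\mathcal L_F^\dagger$, with constants that also depend on $c_0$.*

*Proof.* In (a), the bound (11) gives $\rho\le R$ and $\rho\le\bar cR/2$, respectively. In (b), use $c_0\Pi\preceq\mathcal L_C\preceq2\bar c\,\Pi$, the monotonicity of $\rho$, and the equality case of (11). ∎

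Part (a) gives the last row of Table I. Part (b) shows that a communication network with a uniform spectral gap reduces the controller to the scaling of P control. This was known for centralized averaging in uniform linear networks [4], [5].

**Example 2 (Continued).** Let generators communicate only with others at most $n$ lines away, and let $f_{ij}\ge\underline f$ on all lines. Then $r_{ij}\le n/\underline f$ on every communication link. Under Assumption 2 and (9), the phase variance (3) is therefore bounded for every grid topology, size and loading.

## VI. Conclusions

We have addressed the question from [2] of how imperfect channels affect the coherence of distributed PI control. Constant delays, even direction-dependent ones, preserve coherence under the gain conditions (9). Independent packet losses at any fixed rate $0<p\le1/2$ remove the advantage of DAPI over P control in uniform bounded-degree networks. Exchanging time-stamped running integrals restores it. Under Assumptions 1–2 and (9), the resulting network is coherent if and only if the index (8) is bounded.

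Several questions remain. Our bounds concern averages over nodes and time, and we have not optimized the constants in (9). The weights must be symmetric, although the channels need not be. The couplings must be monotone, which excludes phase slips. Finally, the controller does not remove the limitation due to white velocity measurement noise found in [5].

## Appendix

### A. Proof of Theorem 3.1

**Step 1: Reduction to additive noise.** Let $e=(i,j)$ range over arbitrarily oriented edges in the two-way case, and over ordered pairs of neighbors in the one-way case. Put $B_e=l_{ij}(\mathbf e_i-\mathbf e_j)$ and $B_e=l_{ij}\mathbf e_i$, respectively, where $\mathbf e_i$ is a coordinate vector. Write $\nabla_ez=z_i-z_j$. Then $\dot z=-v-y[k]$, with $y[k]=c\sum_eB_eb_e[k]$.

Let $\chi_e[k]$ be the indicator of reception, and put $r=p\vartheta$. By (4),

$$
\begin{aligned}
b_e[k]&=(1-p)\nabla_ez(t_k)+r\,b_e[k-1]+n_e[k],\\
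n_e[k]&=(\chi_e[k]-1+p)\big(\nabla_ez(t_k)-\vartheta b_e[k-1]\big).
\end{aligned}
$$

The first factor of $n_e[k]$ is centered and independent of $w$ and of all other loss indicators. The second depends only on $w$ and on earlier losses. Hence the $n_e[k]$ are centered, mutually uncorrelated, and uncorrelated with $w$. Their variances are

$$
s_e[k]=p(1-p)\,\mathbb E\big(\nabla_ez(t_k)-\vartheta b_e[k-1]\big)^2 .
$$

Put $\nu[k]=c\sum_eB_en_e[k]$. Project all signals on a unit eigenvector $u$ of $\mathcal L$ with eigenvalue $\lambda\in(0,2\bar l]$, keeping the same letters. With $G=g_0+g\lambda$, we obtain

$$
\begin{aligned}
&\ddot x+G\dot x+f\lambda x=Kz+w,\qquad \dot z=-\dot x-y[k],\\
&y[k]=(1-p)c\lambda z(t_k)+r\,y[k-1]+\nu[k].
\end{aligned} \tag{14}
$$

The variance of the scalar $\nu[k]$ is $c^2\sum_es_e[k](u^TB_e)^2$, and the bounds on the weights give

$$
\sum_e(u^TB_e)^2\asymp\lambda^{2-\gamma}. \tag{15}
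$$

**Step 2: Lower bound.** Let $p>0$ and $k\ge1$. Condition on all losses and on $w$ up to time $t_{k-1}$, which fixes $b_e[k-1]$. In each mode, the conditional variance of $z(t_k)$ is the squared $L^2[0,T_s]$ norm of the impulse response of $1/(s^2+Gs+f\lambda+K)$. This is positive and continuous in $\lambda\in[0,2\bar l]$, and the modes are conditionally independent. Thus $s_e[k]\gtrsim p$, and (15) gives $\operatorname{Var}\nu[k]\gtrsim p\lambda^{2-\gamma}$ for $k\ge1$.

Suppose that deterministic inputs $w^\circ,\nu^\circ$, with $\nu^\circ[0]=0$, drive (14) from rest to $x^\circ(t)=1$. Since $x(t)$ is a linear functional of the inputs, the Cauchy–Schwarz inequality gives

$$
1\le\mathbb Ex(t)^2\left(\int (w^\circ)^2+\sum_{k\ge1}\frac{\nu^\circ[k]^2}{\operatorname{Var}\nu[k]}\right). \tag{16}
$$

We construct such inputs. Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Put $T_\lambda=\lambda^{-2}+T_s\asymp\lambda^{-2}$, let $t\ge T_\lambda+2T_s$, and set $x^\circ(s)=\psi((s-t)/T_\lambda)$. Let $q^\circ$ be the piecewise linear interpolant of $(1+f\lambda/K)x^\circ$ at the times $t_k$. Set $z^\circ=q^\circ-x^\circ$, and define $y^\circ,w^\circ,\nu^\circ$ by (14). Then

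$$
y^\circ=-\dot q^\circ=O(\lambda^2),\qquad Kz^\circ=f\lambda x^\circ+O(\lambda^2).
$$

It follows that $w^\circ$ and $\nu^\circ$ are $O(\lambda^2)$. They vanish outside a time window of length $O(\lambda^{-2})$, and $\nu^\circ[0]=0$. The bracket in (16) is therefore $\lesssim\lambda^2+\lambda^\gamma/p\lesssim\lambda^\gamma/p$. Hence $\mathbb Ex(t)^2\gtrsim p\lambda^{-\gamma}$ for all large $t$. Summing over the modes gives (5).

**Step 3: Deterministic gain bounds.** In Steps 3 and 4, the constants do not depend on $T_s$. Let $\|\cdot\|$ be the $L^2[0,t]$ norm, and put $\|\nu\|^2=T_s\sum_k\nu[k]^2$. We claim that, for small $T_s$, all solutions of (14) from rest satisfy

$$
x(t)^2\lesssim\|w\|^2+\lambda^{-2}\|\nu\|^2,\qquad z(t)^2\lesssim\|w\|^2+\lambda^{-1}\|\nu\|^2 . \tag{17}
$$

Extend $z$ by zero to negative times. Solving the recursion for $y$ gives $y=c'\lambda(z+\varepsilon)+\tilde\nu$, where $c'=c(1-p)/(1-r)\in[c/2,c]$, $\|\tilde\nu\|\le2\|\nu\|$, and

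$$
\varepsilon(s)=\sum_{j\ge0}(1-r)r^j\big(z(t_{k-j})-z(s)\big),\qquad s\in[t_k,t_{k+1}).
$$

The $j$th difference is bounded by the integral of $|\dot z|$ over $[s-(j+1)T_s,s]$. Young's convolution inequality then gives $\|\varepsilon\|\le2T_s\|\dot z\|$. Since $\dot z=-v-y$, we obtain for small $T_s$

$$
\|\varepsilon\|\lesssim T_s\big(\|v\|+\lambda\|z\|+\|\nu\|\big). \tag{18}
$$

The energy balance of (14) is

$$
\tfrac12\big(v^2+f\lambda x^2+Kz^2\big)(t)+G\|v\|^2+Kc'\lambda\|z\|^2=\int_0^t\big(vw-Kz(c'\lambda\varepsilon+\tilde\nu)\big).
$$

Using (18) and absorbing the terms in $\|v\|^2$ and $\lambda\|z\|^2$, we find for small $T_s$

$$
v(t)^2+\lambda x(t)^2+z(t)^2+\|v\|^2+\lambda\|z\|^2\lesssim\|w\|^2+\lambda^{-1}\|\nu\|^2 . \tag{19}
$$

This proves the bound on $z$, and the bound on $x$ when $w=0$.

By linearity, it remains to bound $x$ when $\nu=0$. Put $q=x+z$ and $S=Kq^2/(2c')+\lambda(xv+Gx^2/2)$. Then

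$$
\dot S=\lambda\big(v^2-Kz^2-K(x+z)\varepsilon+xw\big)-f\lambda^2x^2\lesssim v^2+\varepsilon^2+w^2,
$$

where we completed squares in $\lambda x$ and in $z$. Also $S\ge Kq^2/(2c')-\lambda v^2/(2G)$. With (18) and (19), this gives $q(t)^2\lesssim\|w\|^2$, and (17) follows.

**Step 4: Upper bound.** By duality, (17) says that the kernels from $w$ to $x(t)$ and to $z(t)$ have bounded $L^2$ norms. It also says that the squared coefficients of the $\nu[k]$ sum to $O(T_s\lambda^{-2})$ in $x(t)$, and to $O(T_s\lambda^{-1})$ in $z(t)$.

Return to the full network, and let $S_k$ be the maximum of $\mathbb E(\nabla_ez(t_j))^2$ over all $e$ and $j\le k$. By (4) and induction, $\mathbb Eb_e[j]^2\le S_k$ for $j\le k$. Therefore $s_e[j]\le4pS_k$, and the covariance matrix of the vector $\nu[j]$ is at most $CpS_kI$. With $u_n$ the orthonormal eigenvectors of $\mathcal L$, it follows that

$$
\mathbb E(\nabla_ez(t_{k+1}))^2\lesssim\sum_{n\ge2}(\nabla_eu_n)^2\Big(1+\frac{pS_kT_s}{\lambda_n}\Big)\le2+\frac{pS_kT_s}{\underline l}.
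$$

The last step uses that the effective resistance across an edge is at most $1/l_{ij}$. For small $T_s$, induction gives $\sup_kS_k\lesssim1$. Thus $s_e[k]\lesssim p$. By (15) and (17), mode $n$ of $x(t)$ has variance $\lesssim1+p\lambda_n^{-\gamma}$, which proves (6). ∎

### B. A dissipation inequality

Fix the noise and the time stamps. If $w$ is perturbed by an input $u$, the first-order change of the solution of (1), (7) satisfies the following equations. From here on, the letters $x,v,h,z$ denote this change.

$$
\begin{aligned}
&\dot x=v,\qquad M\dot v=-Dv-\mathcal L_Fx-F+Kz+u,\\
&\dot h=z=\bar z+\delta,\qquad \bar z:=-x-\mathcal L_Ch,
\end{aligned} \tag{20}
$$

$$
F=\tilde{\mathcal L}(t)x,\qquad \delta_i=\sum_jc_{ij}\delta_{ij},\qquad \delta_{ij}=\int_{\sigma_{ij}(t)}^t(z_i-z_j)\,ds . \tag{21}
$$

Here $\mathcal L_F+\tilde{\mathcal L}(t)$ is the Jacobian of $\Phi$ along the trajectory, so $0\preceq\tilde{\mathcal L}(t)\preceq\kappa\mathcal L_F$.

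**The energy.** We use an energy with a cross term, as is common for swing equations [7], [8]. Put $y=v+\alpha x$ and $\eta=\mathcal L_C^{1/2}h$, and define

$$
\begin{aligned}
H&=\tfrac12v^TMv+\tfrac12x^T\mathcal L_Fx+\tfrac K2|\bar z|^2+\alpha\Big(x^TMv+\tfrac12x^TDx+\tfrac K2|\eta|^2\Big),\\
Q_0&=v^T(D-\alpha M)v+\alpha x^T\mathcal L_Fx+K\bar z^T(\mathcal L_C+\alpha I)\bar z .
\end{aligned}
$$

Since $D\succeq4\alpha M$, we have $H\gtrsim|v|^2+|\bar z|^2+|\eta|^2$. Also $D-\alpha M\succeq\frac{3d}4I$. For *arbitrary* signals $F$ and $\delta$, differentiation along (20) gives

$$
\dot H=-Q_0+y^T(u-F)+K\delta^T\big(v-(\mathcal L_C+\alpha I)\bar z\big). \tag{22}
$$

For $F=\tilde{\mathcal L}x$, the first condition in (9) and $\mathcal L_F\preceq2\bar fI$ give

$$
-y^TF\le\frac{v^T\tilde{\mathcal L}v}{4\alpha}\le\frac d4|v|^2 .
$$

For the terms containing $\delta$, we use

$$
K\delta^Tv\le\frac d4|v|^2+\frac{K^2}d|\delta|^2,\qquad
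-\delta^T\mathcal L_C\bar z\le\bar z^T\mathcal L_C\bar z+\frac{\bar c}2|\delta|^2,
$$

and the identity $|\bar z|^2+\delta^T\bar z=\frac12(|\bar z|^2+|z|^2-|\delta|^2)$. With $\Gamma=\frac K2(\alpha+\bar c+2K/d)$, these yield

$$
\dot H\le y^Tu-\frac d4|v|^2-\alpha x^T\mathcal L_Fx-\frac{\alpha K}2\big(|\bar z|^2+|z|^2\big)+\Gamma|\delta|^2 . \tag{23}
$$

**The undelivered data.** Let $e=(i,j)$ range over both directions of all communication links, and put $\zeta_e=z_i-z_j$. Frame $k$ is the interval $[k\tau,(k+1)\tau)$. Let $\chi_e[k]$ be the indicator of the event in Assumption 2. For $t=(k+\theta)\tau$ with $0\le\theta<1$, define

$$
\begin{aligned}
R_e[0]&=0,\qquad R_e[k+1]=\int_{k\tau}^{(k+1)\tau}\zeta_e^2+\tfrac87\big(1-\chi_e[k]\big)R_e[k],\\
W_e(t)&=(8-\theta)\int_{k\tau}^t\zeta_e^2+\big(9-8\chi_e[k]-\theta\big)R_e[k]\ \ge0 .
\end{aligned}
$$

Let $k_0$ be the last frame before $k$ with $\chi_e[k_0]=1$, or $0$ if there is none. Then $\sigma_e(t)\ge k_0\tau$. Moreover, $R_e[k]$ is the sum over the frames $m=k_0,\dots,k-1$ of $\int\zeta_e^2$, with weights $(8/7)^{k-1-m}$. The reciprocals of these weights sum to at most $8$, so Cauchy–Schwarz gives

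$$
\delta_e^2\le9\tau\Big(\int_{k\tau}^t\zeta_e^2+R_e[k]\Big).
$$

Inside a frame, it follows that $\dot W_e\le8\zeta_e^2-\delta_e^2/(9\tau^2)$. Now set

$$
U=H+\frac{\alpha K}{64\bar c}\sum_ec_eW_e .
$$

We have $\sum_ec_e\zeta_e^2\le4\bar c|z|^2$ and $|\delta|^2\le\bar c\sum_ec_e\delta_e^2$. By the second condition in (9),

$$
\frac d{dt}(U-H)\le\frac{\alpha K}2|z|^2-2\Gamma|\delta|^2 . \tag{24}
$$

Adding (23), we obtain inside each frame

$$
\dot U\le y^Tu-Q,\qquad Q:=\frac d4|v|^2+\alpha x^T\mathcal L_Fx+\frac{\alpha K}2|\bar z|^2+\Gamma|\delta|^2 . \tag{25}
$$

**The jumps.** Since $W_e(k\tau-)=7R_e[k]$,

$$
U(k\tau)=U(k\tau-)+2\sum_eJ_e-8\sum_e\chi_e[k]J_e,\qquad J_e=\frac{\alpha K}{64\bar c}c_eR_e[k]\ge0 . \tag{26}
$$

Let $\mathcal F_k$ be generated by $w$ and the time stamps up to $k\tau$. For deterministic $u$, both $U(k\tau-)$ and $J_e$ are $\mathcal F_k$-measurable, and $\mathbb E[\chi_e[k]\mid\mathcal F_k]\ge1/2$. The jumps of $U$ therefore have nonpositive mean.

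### C. Proof of Theorem 4.1: upper bound

**Step 1: Impulse responses.** For $a=(s,i)$, let $\xi^a=(x^a,v^a,h^a)$ be the response of (20)–(21) to a unit impulse in $u_i$ at time $s$. It vanishes before time $s$ and starts from $v=M^{-1}\mathbf e_i$, $x=h=0$. At time $t$, we write $\int da$ for $\sum_i\int_0^tds$. By Grönwall's inequality, the impulse responses have deterministic bounds on finite time intervals. This justifies the exchanges of integrals and expectations below.

For fixed time stamps, (1) and (7) form a causal integral equation with additive noise and a Lipschitz, continuously differentiable right-hand side. The position at time $t$ is thus a Lipschitz function of the Brownian path, and its Malliavin derivative is $a\mapsto x^a(t)$. A square-integrable Brownian functional $X$ with square-integrable derivative $D_aX$ satisfies

$$
\int(\mathbb ED_aX)^2da\le\operatorname{Var}X\le\mathbb E\int(D_aX)^2da,
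$$

by the Clark–Ocone formula [14, Prop. 1.3.14] and Jensen's inequality. Apply this conditionally on $\mathcal C$, take expectations, and use Jensen's inequality once more on the left. We obtain

$$
\int|\mathbb E\,\Pi x^a(t)|^2da\le NV_N(t)\le\mathbb E\int|x^a(t)|^2da . \tag{27}
$$

For a signal such as $x$, write $\Sigma_x(t)=\int x^a(t)x^a(t)^Tda$.

**Step 2: Dissipation of the squared Gram kernel.** For a quadratic form $X$ in the solution up to time $t$, let $X(a,b)$ be the associated symmetric bilinear form evaluated at $\xi^a,\xi^b$. Define

$$
\langle X,Y\rangle=\iint X(a,b)\,Y(a,b)\,da\,db .
$$

By the Schur product theorem, $\langle X,Y\rangle\ge0$ if $X$ and $Y$ are nonnegative forms. On such forms, the pairing is therefore monotone in each argument. We follow the evolution of $\Psi(t)=\langle U,U\rangle$, which changes in three ways.

*New impulses.* Let $b=(s,j)$, and let $a$ start before $s$. At time $s$, the only nonzero part of $\xi^b$ is $v^b=M^{-1}\mathbf e_j$. Hence $U(a,b)$ starts from the value $\frac12y_j^a(s)$. Counting both orders of $a$ and $b$, these initial values contribute $\frac12\int_0^T\operatorname{tr}\Sigma_y\,dt$ to $\Psi(T)$.

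*Evolution inside frames.* Inequality (25) holds with $u=0$ for every linear combination of impulse responses that have already started. Thus $-\dot U-Q$ is a nonnegative form, and $2\langle U,\dot U\rangle\le-2\langle U,Q\rangle$.

*Jumps.* In (26), put $U^-=U(k\tau-)$, $U^+=U^-+2\sum_eJ_e$, and $J'=8\sum_e\chi_e[k]J_e$. Then $0\le U^-\le U^+$ and $0\le J'\le U^+$ as forms. Monotonicity gives

$$
\begin{aligned}
\langle U^+,U^+\rangle-\langle U^-,U^-\rangle&\le4\sum_e\langle U^+,J_e\rangle,\\
\langle U^+-J',U^+-J'\rangle-\langle U^+,U^+\rangle&\le-\langle U^+,J'\rangle=-8\sum_e\chi_e[k]\langle U^+,J_e\rangle .
\end{aligned}
$$

Each $\langle U^+,J_e\rangle$ is nonnegative and $\mathcal F_k$-measurable. The jump of $\Psi$, which is the sum of the two left-hand sides, therefore has nonpositive mean.

Put $Z=\langle U,Q\rangle^{1/2}$. Since $\Psi(0)=0$ and $\Psi(T)\ge0$, we conclude that

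$$
\mathbb E\int_0^TZ^2\,dt\le\frac14\,\mathbb E\int_0^T\operatorname{tr}\Sigma_y\,dt . \tag{28}
$$

The left-hand side is quadratic in the Gramians and the right-hand side is linear. This is what closes the estimate.

**Step 3: Closing the estimate.** Let $\mathcal A$ be as in Proposition 5.1. Since $\mathcal L_C^{1/2}\eta=-(x+\bar z)$, we have $\eta^T\mathcal A\eta=(x+\bar z)^T\mathcal L_F(x+\bar z)\lesssim Q$. Hence

$$
U\gtrsim|v|^2+|\bar z|^2+|\eta|^2,\qquad Q\gtrsim|v|^2+|\bar z|^2+|\mathcal A^{1/2}\eta|^2 .
$$

Any two linear outputs $o_1,o_2$ satisfy $\langle|o_1|^2,|o_2|^2\rangle=\|\int o_1^a(o_2^a)^Tda\|_F^2$. By monotonicity,

$$
\|\Sigma_v\|_F+\|\Sigma_{\bar z}\|_F+\|\mathcal A^{1/2}\Sigma_\eta\|_F\lesssim Z .
$$

In particular,

$$
\operatorname{tr}\Sigma_v+\operatorname{tr}\Sigma_{\bar z}\lesssim\sqrt N\,Z. \tag{29}
$$

The matrix $\Sigma_\eta$ is symmetric and has its range in $\mathbf 1^\perp$. In the eigenbasis of $\mathcal A$,

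$$
\|\mathcal A^{1/2}\Sigma_\eta\|_F^2=\sum_{m,n}\frac{\mu_m+\mu_n}2(\Sigma_\eta)_{mn}^2 .
$$

Cauchy–Schwarz and the lower bound in (13) then give

$$
\operatorname{tr}(\mathcal L_C\Sigma_\eta)=\sum_{m,n}\ell_{mn}(\Sigma_\eta)_{mn}\lesssim\sqrt{N\rho}\,Z .
$$

Put $S=\operatorname{tr}\Sigma_x+\operatorname{tr}\Sigma_v$. As $|x|^2\le2|\bar z|^2+2\eta^T\mathcal L_C\eta$, we have shown that $S^2\lesssim N(1+\rho)Z^2$. Let an overline denote $\frac1T\mathbb E\int_0^Tdt$. By (28), $\overline{Z^2}\lesssim\overline S$. Therefore

$$
\overline S^{\,2}\le\overline{S^2}\lesssim N(1+\rho)\,\overline{Z^2}\lesssim N(1+\rho)\,\overline S .
$$

Since $\overline S$ is finite, $\overline S\lesssim N(1+\rho)$. With (27), this proves the upper bound for every $T$. From (29) we also obtain

$$
\overline{\operatorname{tr}\Sigma_v+\operatorname{tr}\Sigma_{\bar z}}\lesssim N\sqrt{1+\rho}. \tag{30}
$$

### D. Proof of Theorem 4.1: lower bound

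**Step 1: Comparison with the ideal system.** For a deterministic $u\in L^2[0,T]$, let $\xi$ solve (20)–(21) from rest. Let $\xi^0$ solve (20) from rest with $F=\delta=0$. Define the causal integral operators $\mathcal Tu=\mathbb Ey$ and $\mathcal T_0u=y^0$ on $L^2[0,T]$. By (25) and (26) for $\xi$, and by (22) for $\xi^0$,

$$
\begin{aligned}
\int_0^Tu^T\mathcal Tu&\ge\mathbb E\Big[H(\xi(T))+\int_0^TQ(\xi)\Big],\\
\int_0^Tu^T\mathcal T_0u&=H(\xi^0(T))+\int_0^TQ_0(\xi^0).
\end{aligned} \tag{31}
$$

The difference $\xi'=\xi-\xi^0$ solves (20) with $u=0$ and with the signals $F,\delta$ of $\xi$. We have $|y'^TF|\le\kappa|\mathcal L_F^{1/2}y'|\,|\mathcal L_F^{1/2}x|$. Both forcing terms in (22) are thus $\lesssim\sqrt{Q_0(\xi')Q(\xi)}$, and so

$$
H(\xi'(T))+\int_0^TQ_0(\xi')\lesssim\int_0^TQ(\xi).
$$

The forms $H$ and $Q_0$ are nonnegative, $Q_0\lesssim Q$, and $\xi^0=\xi-\xi'$. Consequently (31) implies

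$$
0\preceq\mathcal T_0+\mathcal T_0^*\preceq C(\mathcal T+\mathcal T^*).
$$

The implication (12) also holds for Hilbert–Schmidt operators. The kernels of a causal operator and its adjoint have disjoint supports, so $\|\mathcal T+\mathcal T^*\|_{HS}^2=2\|\mathcal T\|_{HS}^2$, and likewise for $\mathcal T_0$. Hence $\|\mathcal T_0\|_{HS}\lesssim\|\mathcal T\|_{HS}$.

The kernel of $\mathcal T$ is $\mathbb Ey^a(t)$, and $y=\alpha\Pi x+v-\alpha(I-\Pi)\bar z$. The left inequality in (27), together with (30), now gives

$$
\frac1{NT}\|\mathcal T_0\|_{HS}^2\lesssim\frac1T\int_0^TV_N(t)\,dt+\sqrt{1+\rho}. \tag{32}
$$

**Step 2: The ideal system.** Its transfer function from $u$ to $y$ is $(s+\alpha)Y(s)^{-1}$, where

$$
Y(s)=s^2M+sD+\mathcal L_F+Ks(sI+\mathcal L_C)^{-1}.
$$

As $T\to\infty$, the quantity $\|\mathcal T_0\|_{HS}^2/T$ tends to the squared $L^2$ norm of the impulse response. This norm is finite by Appendix C. By Parseval's identity,

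$$
\lim_{T\to\infty}\frac1T\|\mathcal T_0\|_{HS}^2\gtrsim\int_0^\alpha\|Y(\mathrm j\omega)^{-1}\|_F^2\,d\omega . \tag{33}
$$

Write $Y(\mathrm j\omega)=Y_1+\mathrm jY_2$, with

$$
Y_1=\mathcal L_F+K\omega^2(\omega^2I+\mathcal L_C^2)^{-1}-\omega^2M,\qquad
Y_2=\omega D+K\omega\mathcal L_C(\omega^2I+\mathcal L_C^2)^{-1}.
$$

For $0<\omega\le\alpha$ we have $\omega^2M\preceq Y_2/4$, so $\Theta:=Y_1+Y_2\succeq\frac34Y_2\succ0$. Then

$$
(1-\mathrm j)Y=\Theta+\mathrm j(2Y_2-\Theta)=\Theta^{1/2}(I+\mathrm jX)\Theta^{1/2},
$$

where $X$ is real symmetric and $-2I\preceq X\preceq2I$. The real part of the inverse is $\Theta^{-1/2}(I+X^2)^{-1}\Theta^{-1/2}\succeq\Theta^{-1}/5$. By (12), $\|Y^{-1}\|_F\gtrsim\|\Theta^{-1}\|_F$.

For $\lambda\ge0$, we have $(\omega^2+\omega\lambda)/(\omega^2+\lambda^2)\le2\omega/(\omega+\lambda)$. Also $D\preceq\bar d(\alpha+2\bar c)(\omega I+\mathcal L_C)^{-1}$. Hence

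$$
\Theta\preceq C\big(\mathcal L_F+\omega(\omega I+\mathcal L_C)^{-1}\big)\preceq C\big(\mathcal L_F+\omega\mathcal L_C^\dagger+I-\Pi\big),
$$

and so $\|Y^{-1}\|_F\gtrsim\|(\mathcal L_F+\omega\mathcal L_C^\dagger)^\dagger\|_F$.

Finally, $(\mathcal L_F+\omega\mathcal L_C^\dagger)^\dagger\preceq\mathcal L_C/\omega$, so the range $\omega>\alpha$ contributes at most $4\bar c^2/\alpha$ to $\rho$. Combining this with (32) and (33) gives

$$
1+\rho\lesssim1+V_N+\sqrt{1+\rho}.
$$

The last term can be absorbed on the left, which proves $1+\rho\lesssim1+V_N$. ∎

### E. Proof of Proposition 4.3

On $\mathbf 1^\perp$, the map $\Phi$ is the gradient of a strongly convex function. The equation $\Phi(x^*)=Kz^*+P+\bar\beta D\mathbf 1$ therefore has a solution. Let $x_0$ be the initial position. After adding a multiple of $\mathbf 1$ to $x^*$, we can also solve $z^*=x_0-x^*-\mathcal L_Ch^*$ for $h^*$.

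In (7), $\hat x(t)$ equals the position minus $x_0$, plus $\beta t$. It follows that the position $x^*-\bar\beta t\mathbf 1$, the running integral $h^*+tz^*$ and the integral state $z^*$ satisfy the closed-loop equations with perfect channels.

The deviation from this reference satisfies (20) with $u=0$ and a nonzero initial state. The matrix $\mathcal L_F+\tilde{\mathcal L}$ is now the average of the Jacobian between the two solutions. The signal $\delta$ of (21) is replaced by $\delta+\delta^*$, where

$$
\delta_i^*=\sum_jc_{ij}\big(t-\sigma_{ij}(t)\big)(z_i^*-z_j^*).
$$

Use $|\delta+\delta^*|^2\le\frac32|\delta|^2+3|\delta^*|^2$ in (23), and add (24). This gives $\dot U\le-\frac12Q+3\Gamma|\delta^*|^2$ inside frames. The jumps have nonpositive mean, so

$$
\mathbb E\int_0^TQ\,dt\le2U(0)+6\Gamma\,\mathbb E\int_0^T|\delta^*|^2dt .
$$

By Assumption 2, $\mathbb P\{t-\sigma_{ij}(t)>(n+1)\tau\}\le2^{-n}$ for all $n\ge0$. Hence

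$$
\mathbb E|\delta^*|^2\lesssim\tau^2z^{*T}\mathcal L_Cz^*=\tau^2\beta^T\mathcal L_C^\dagger\beta .
$$

The deviations satisfy $|v|^2+|z|^2\lesssim Q+|\delta^*|^2$, and the claim follows with $C_0=U(0)$. ∎
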